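\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\def\RR{\mathbb R}
\def\EE{\mathcal E}
\def\PP{\mathbb P}
\def\Ex{\mathbb E}
\def\sV{\mathsf V}
\def\sE{\mathsf E}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Binary interaction methods on sparse networks:\\ block-optimal points at polynomial cost and a superpolynomial gap to the well-mixed regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kinetic based optimization (KBO) with finitely many particles and no global information. The particles occupy the vertices of a graph and interact along its edges. In each interaction the better particle stays, and the worse one makes a noisy step towards it and is projected on the search cube. The exploration is either isotropic with polynomial tails, or anisotropic, for instance Gaussian, with a polynomially small isotropic part. On bounded degree expanders, and on tori of sufficiently large fixed dimension, we prove the following. For every Lipschitz objective, every interaction that contracts in mean square and every initial configuration that is not already collapsed, the swarm visits with high probability a point whose value cannot be lowered by more than $\eps$ by any change of $s$ coordinates. For fixed $s$, the numbers of particles and of evaluations are polynomial in the dimension $d$, the Lipschitz constant and $1/\eps$. This gives global guarantees at polynomial cost for block separable functions and, in fixed data dimension, for two-layer networks and $k$-means. Sparsity is essential. In a parameter range that contains that of the original KBO convergence theorem, we give an objective and an initial law for which sparse networks succeed at polynomial cost, while the same rule with all-to-all interactions needs at least $d^{c\log d}$ evaluations for every number of particles.
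\end{abstract}

\tableofcontents

\section{Introduction}

Consensus based optimization (CBO) methods minimize a function by letting a swarm of particles drift towards a weighted average of their positions, with a noise that vanishes at consensus \cite{PTTM,CCTT,CJLZ,FKR}. Benfenati, Borghi and Pareschi \cite{BBP} introduced a counterpart built on binary interactions and described by a Boltzmann equation, known as kinetic based optimization (KBO). Related kinetic models were developed in \cite{AFT,BP}. A striking observation in \cite{BBP} is that the global average can be switched off. Particles that only compare themselves in pairs still locate the minimum of a multimodal function in high dimension.

The analysis in \cite{BBP} explains little of this. For the purely binary dynamics, \cite[Theorem 4.1]{BBP} concerns infinitely many particles, requires a small initial variance, and bounds the final value by a Gibbs average of the initial values. It does not say how many particles and evaluations are needed, or whether a finite swarm makes substantial progress before it collapses. Moreover, the Boltzmann description assumes that any two particles can meet. It therefore leaves open how little communication is enough, and what is lost by restricting it.

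Here we address these questions for the problem
\begin{equation}\label{eq:problem}
\underline\EE=\min_{v\in Q}\EE(v),\qquad Q=[-1,1]^d,
\end{equation}
where $\EE$ is only assumed to be $L$-Lipschitz for the Euclidean norm. In this generality \eqref{eq:problem} requires exponentially many evaluations, so a polynomial guarantee must have a different target. For $1\le s\le d$ and $\eps>0$, we call $v\in Q$ \emph{$(s,\eps)$-optimal} if
\begin{equation}\label{eq:opt}
\EE(w)\ge \EE(v)-\eps\quad\text{for every $w\in Q$ that differs from $v$ in at most $s$ coordinates.}
\end{equation}
The competitor $w$ may be far from $v$ and separated from it by any barrier. For $s=d$ this is global optimality up to $\eps$. For many nonconvex problems a fixed $s$ already implies approximate global optimality.

We use the purely binary rule of \cite{BBP} in the limit where it depends only on comparisons, with projection on $Q$, and we allow interactions only along the edges of a graph. With $\lambda$ and $\sigma$ denoting the alignment and exploration strengths, we prove two results.

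\begin{itemize}
\item \emph{Sparse networks have polynomial cost} (Theorem \ref{t:main}). Let $0<\lambda\le1$, $\sigma>0$ and $\lambda^2+\sigma^2<2\lambda$. Let the exploration be isotropic with polynomial tails, or anisotropic with a polynomially small isotropic part. Let the graph be a bounded degree regular expander, or a torus of sufficiently large fixed dimension, and suppose that most particles start at distance at least $r$ from some neighbour. Then $N=\max\{2,d,L/\eps,1/r\}^{O(s)}$ particles visit an $(s,\eps)$-optimal point within $N^2$ interactions, with probability at least $1-e^{-N^c}$. The value at this point exceeds the best initial value by at most $\eps$.

\item \emph{All-to-all interaction does not} (Theorem \ref{t:lower}). Let $\lambda^2+\sigma^2\le\lambda$. There are an explicit two-funnel objective and an initial law for which the networks above approach the global minimum at polynomial cost, while on the complete graph the same rule needs at least $d^{c\log d}$ evaluations, whatever the number of particles.
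\end{itemize}

On the complete graph the dynamics is Bird's Monte Carlo scheme for the Boltzmann equation. In this example, therefore, the mixing that justifies the kinetic description is what makes the method slow. The reason is that a particle must meet the same good partner about $\log d$ times in a row to be drawn into its well. This has polynomially small probability at bounded degree, and a much smaller one in a well-mixed swarm.

The main difficulty in the upper bound is that the noise is proportional to the distance between partners, so the swarm may collapse and stop exploring. Since nothing is assumed about the landscape, we do not try to follow the swarm. Instead we fix a level of $\EE$ and prove a dichotomy. If the best particle is below this level and much of the swarm is not, a capacity estimate forces enough edges near the level to be long. If most of the swarm passes the level, the passage itself must have used enough long edges. In both cases one of these edges produces a further improvement.

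Among earlier works, the closest on the communication side is the decentralized CBO method of Bellavia, Fornasier, Malaspina and Roith \cite{BFMR}. They prove consensus on a network, and convergence to the minimizer under the assumption that some agent comes near it with sufficient probability, which they verify for a simplified dynamics. On the complexity side, Bonandin, Riedl and Veneruso \cite{BRV} show that anisotropic CBO, with a global consensus point, can exploit additive separability; see also \cite{FR}. Theorem \ref{t:main} needs no hitting assumption, no global estimate and no separability.

The advantage of sparse topologies is well known empirically for particle swarms \cite{KM}. Rigorous benefits of restricted communication are known for island models on bit strings \cite{LS1,FK}. There, solutions are copied exactly and the mutation strength is fixed, so the collapse problem is absent. Our division into levels is borrowed from the fitness level method of that literature \cite{LS2}. The use of heavy tails to produce large moves in single coordinates is also classical \cite{YLL,HGAK}; stable jumps were introduced in CBO in \cite{AAFH}.

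We define the model in Section \ref{S2} and analyze an isolated pair of particles in Section \ref{S3}. The upper bound is proved in Section \ref{S4} and the lower bounds in Section \ref{S5}. Section \ref{S6} derives global guarantees for benchmark functions and two machine learning problems, and a final section lists the limitations of the results.

\section{A kinetic model on a network}\label{S2}

\subsection{The binary interaction process}

Consider two particles in positions $v,v_*\in Q$, labelled so that $\EE(v_*)\le\EE(v)$. Ties are broken by a fair coin. We put $z=v-v_*$ and call $\ell=|z|$ the \emph{length} of the pair. The interaction is
\begin{equation}\label{eq:rule}
v'=\Pi\big(v+\lambda(v_*-v)+\sigma D(z)\xi\big),\qquad v_*'=v_*,
\end{equation}
where $\Pi$ is the projection on $Q$, the vector $\xi$ is drawn afresh each time, and $D(z)$ is diagonal with
\begin{equation}\label{eq:D}
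D_{ii}(z)=\Big((1-\theta)z_i^2+\theta\,\frac{|z|^2}{d}\Big)^{1/2},\qquad \theta\in[0,1].
\end{equation}
We say that the first particle \emph{moves} and that the interaction \emph{creates} $v'$. Each interaction costs one new evaluation of $\EE$.

For $\theta\in\{0,1\}$ and symmetric noise, \eqref{eq:rule} is, apart from the projection, the rule of \cite[Section 3.1]{BBP} with inverse temperature $\beta=\infty$. The experiments there use $\beta=5\cdot10^6$. The value $\theta=0$ gives anisotropic exploration and $\theta=1$ gives isotropic exploration. Since $\sum_iD_{ii}^2=\ell^2$ for every $\theta$, our $\sigma^2$ corresponds to $\kappa\sigma^2$ in \cite{BBP}. In this notation \cite[Theorem 4.1]{BBP} requires $\lambda^2+\sigma^2<\lambda e^{-\beta(\sup\EE-\inf\EE)}$. We only ask that a pair contracts in mean square.

\begin{assumption}\label{a:rule}
We have $0<\lambda\le1$, $\sigma>0$ and $\rho^2:=(1-\lambda)^2+\sigma^2<1$. The components of $\xi$ are i.i.d.\ with zero mean, unit variance and a continuous, strictly positive density $g$.
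\end{assumption}

The size of the problem is measured by any number $M$ with
\begin{equation}\label{eq:M}
M\ge\max\{M_0,\;d,\;L/\eps\},
\end{equation}
where $M_0$ is a sufficiently large constant.

\begin{assumption}\label{a:expl}
One of the following holds.
\begin{itemize}
\item[\rm(I)] $\theta=1$ and $g(t)\ge c_g(1+|t|)^{-1-\nu}$ for some $c_g>0$ and $\nu>2$.
\item[\rm(A)] $\theta=M^{-5}$.
\end{itemize}
\end{assumption}

Case (I) includes normalized Student distributions, which are among the noise laws allowed in \cite{BBP}. Case (A) includes the Gaussian anisotropic exploration of their experiments, up to a small isotropic part.

\subsection{The network dynamics}

Let $G=(\sV,\sE)$ be a graph with $N$ vertices, and let $v_x(t)\in Q$ be the position of the particle at vertex $x$. Every edge carries an independent Poisson clock of rate one. When the clock rings, the two particles on the edge interact by \eqref{eq:rule}. Equivalently, each interaction takes place on a uniformly chosen edge. The output of the method is the best particle, whose value
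\[
b(t)=\min_{x\in\sV}\EE(v_x(t))
\]
is nonincreasing. We write $\partial X$ for the set of edges with exactly one endpoint in $X\subset\sV$.

\begin{assumption}\label{a:graph}
The graph $G$ is $\Delta$-regular, and for some $\iota>0$ and $k\in(1,\infty]$,
\[
|\partial X|\ge\iota\,\min\{|X|,N-|X|\}^{1-1/k}\qquad\text{for all }X\subset\sV.
\]
\end{assumption}

The case $k=\infty$ is that of expanders, which include random $3$-regular graphs with probability tending to one \cite{Bol}. For $k\ge2$ and $n\ge3$, the torus $(\mathbb Z/n\mathbb Z)^k$ satisfies the assumption with $\Delta=2k$ and $\iota=1$ \cite{BL}.

Throughout, $c$, $C$ and $M_0$ denote positive constants that depend only on $\lambda,\sigma,g,\nu,\Delta,k,\iota$ and may change from line to line. They never depend on $d$, $s$, $N$, $M$ or $\EE$.

\section{Main properties of the binary interaction}\label{S3}

Fix a level $h\in\RR$ and define the target set
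\[
\mathcal T_h=\{v:\EE(v)\le h-\eps/2\}\cup\{v:\EE(v)\le h\text{ and $v$ is $(s,\eps)$-optimal}\}.
\]
A pair is \emph{active} at level $h$ if at least one of its two values is at most $h$. Rule \eqref{eq:rule} preserves this property. In this section a single pair interacts repeatedly, and $H\in\{0,1,\dots,\infty\}$ is the number of interactions until one of its particles lies in $\mathcal T_h$.

\begin{proposition}\label{p:pair}
Let Assumptions \ref{a:rule}, \ref{a:expl} and \eqref{eq:M} hold, and let $\Delta\ge2$. Every active pair of length $\ell$ satisfies
\begin{equation}\label{eq:pair}
\Psi:=\Ex\,(2\Delta)^{-H}\ge M^{-Cs}\min\{1,\ell\}^q,
\end{equation}
where
\begin{equation}\label{eq:q}
q=\nu\ \text{ in case {\rm(I)}},\qquad q=q_0+\log_2\Delta\ \text{ in case {\rm(A)}},
\end{equation}
and $q_0>2$ depends only on $\sigma$ and $g$.
\end{proposition}

We first collect the facts that are common to both cases. Let $\mathcal B_1$ be the set of active pairs with $\ell\ge1/2$, and $\mathcal B_2$ the set of active pairs with $M^{-3}\le\ell\le M^{-2}$. The proposition follows from the three inequalities
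\begin{align}
\Psi&\ge M^{-C}\min\{1,\ell\}^q\,\inf_{\mathcal B_1}\Psi,\label{eq:open}\\
\inf_{\mathcal B_1}\Psi&\ge M^{-C}\inf_{\mathcal B_2}\Psi,\label{eq:close}\\
\inf_{\mathcal B_2}\Psi&\ge M^{-Cs}.\label{eq:jump}
\end{align}
The detour through $\mathcal B_1$ is what makes $q$ independent of $s$. We may assume $\ell>0$. By the strong Markov property, if a pair enters a set $\mathcal B$ within $n$ interactions with probability at least $\pi$, then
\begin{equation}\label{eq:markov}
\Psi\ge(2\Delta)^{-n}\,\pi\,\inf_{\mathcal B}\Psi.
\end{equation}

In a single interaction put $a=(1-\lambda)v+\lambda v_*\in Q$, $\tau_i=\sigma D_{ii}(z)\le2$ and $z'=v'-v_*$. Given the labelled pair, the coordinates of $v'$ are independent. Since $\Pi$ acts as a contraction on each coordinate,
\begin{equation}\label{eq:zi}
|z_i'|\le|(1-\lambda)z_i+\tau_i\xi_i|,\qquad\text{hence}\qquad \Ex|z'|^2\le\rho^2\ell^2.
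\end{equation}
Let $g_R=\min_{|t|\le R}g(t)>0$. If $\tau_i>0$ and $B\subset[-1,1]$ is a Borel set whose points are within $R\tau_i$ of $a_i$, then
\begin{equation}\label{eq:steer}
\PP(a_i+\tau_i\xi_i\in B)\ge g_R\,|B|/\tau_i,
\end{equation}
and on this event $v_i'\in B$.

\begin{lemma}\label{l:close}
Inequality \eqref{eq:close} holds.
\end{lemma}

\begin{proof}
Let $\eta=(1-\rho)/3$ and choose $i$ with $D_{ii}\ge\ell/\sqrt d$. The interval of length $\eta\tau_i$ that starts at $a_i$ and points towards $0$ lies in $[-1,1]$. Let $B$ be its part at distance at least $\eta\tau_i/4$ from $v_{*,i}$. Then $|B|\ge\eta\tau_i/2$. By \eqref{eq:steer}, with probability at least $g_1\eta/2$ we have $|\xi_i|\le\eta$ and $|z_i'|\ge\eta\tau_i/4$.

Let $\hat\xi$ be $\xi$ with its $i$th component set to zero. Independently of $\xi_i$, Markov's inequality gives $|(1-\lambda)z+\sigma D\hat\xi|\le(\rho+\eta)\ell$ with probability at least $1-\rho^2/(\rho+\eta)^2$. Since $\tau_i\le\ell$, we conclude that with probability at least $c$,
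\[
\frac{\eta\sigma}{4\sqrt d}\,\ell\le|z'|\le(1-\eta)\ell.
\]
Initially $\ell\le2\sqrt d$. After at most $C\log M$ consecutive such steps, the length is at most $M^{-2}$ for the first time. At that moment it is at least $\eta\sigma M^{-2}/(4\sqrt d)\ge M^{-3}$. Now apply \eqref{eq:markov}.
\end{proof}

To prove \eqref{eq:jump}, take a pair in $\mathcal B_2$ and let $\bar v$ be one of its points with $\EE(\bar v)\le h$. If $\bar v$ is $(s,\eps)$-optimal, then $H=0$. Otherwise there are a set $I$ of at most $s$ coordinates and $w\in Q$, equal to $\bar v$ outside $I$, with $\EE(w)<h-\eps$. Since $L\le M\eps$, every point of $Q$ within $1/(2M)$ of $w$ belongs to $\mathcal T_h$. It therefore suffices to create, within $C\log M$ interactions and with probability at least $M^{-Cs}$, a point $v'$ such that
\begin{equation}\label{eq:aim}
|v_i'-w_i|\le M^{-3}\quad(i\in I),\qquad |(v'-\bar v)_{I^c}|\le\frac1{4M}.
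\end{equation}

\subsection{The case with isotropic exploration}

\begin{proof}[Proof of Proposition \ref{p:pair} in case {\rm(I)}]
All $\tau_i$ equal $\tau=\sigma\ell/\sqrt d\le2$. Taking $R=2/\tau$ in \eqref{eq:steer} and using the lower bound on $g$, we obtain
\begin{equation}\label{eq:heavy}
\PP(v_i'\in B)\ge c\,\tau^\nu|B|\qquad\text{for every Borel set }B\subset[-1,1].
\end{equation}
The points of $[-1,1]$ at distance at least $1/2$ from $v_{*,1}$ form a set of measure at least one. So the pair enters $\mathcal B_1$ in one step with probability at least $c(\ell/\sqrt d)^\nu$. This proves \eqref{eq:open}.

For a pair in $\mathcal B_2$ we have $\tau\ge\sigma M^{-4}$. By \eqref{eq:heavy}, one interaction achieves the first condition in \eqref{eq:aim} with probability at least $M^{-Cs}$. Independently, \eqref{eq:zi} gives $|z'_{I^c}|\le2M^{-2}$ with probability at least $3/4$. In that case $|(v'-\bar v)_{I^c}|\le3M^{-2}$. This proves \eqref{eq:jump}.
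\end{proof}

\subsection{The case with anisotropic exploration}

\begin{proof}[Proof of Proposition \ref{p:pair} in case {\rm(A)}]
Fix a coordinate $i$ and let $t=\min\{4D_{ii},1/2\}$. Take an interval of length $4t$ in $[-1,1]$ that contains $a_i$, and remove the points at distance less than $t$ from $v_{*,i}$. What remains has measure at least $2t\ge\tau_i/2$ and lies within $16\tau_i/\sigma$ of $a_i$. By \eqref{eq:steer},
\begin{equation}\label{eq:double}
\PP\big(|z_i'|\ge\min\{4D_{ii},1/2\}\big)\ge c_1:=\min\{g_{16/\sigma}/2,\,1/4\}.
\end{equation}
Since $D_{ii}\ge|z_i|/2$, this event implies $|z_i'|\ge\min\{2|z_i|,1/2\}$.

Some coordinate has $|z_i|\ge\ell/\sqrt d$. Applying \eqref{eq:double} to it $\lceil\log_2(\sqrt d/\min\{1,\ell\})\rceil$ times brings the pair to $\mathcal B_1$. By \eqref{eq:markov}, this proves \eqref{eq:open} with $q=\log_2(2\Delta/c_1)$.

Now take a pair in $\mathcal B_2$. Every coordinate has $D_{ii}\ge\ell\sqrt{\theta/d}\ge M^{-6}$. Let $n=\lceil6\log_2M\rceil$. In each of the first $n$ interactions we prescribe the event in \eqref{eq:double} for all $i\in I$. After that, $|z_i|\ge1/2$ and $\tau_i\ge\sigma/4$ for $i\in I$. In interaction $n+1$ we prescribe the first condition in \eqref{eq:aim}. By \eqref{eq:steer} with $R=8/\sigma$, it has conditional probability at least $(cM^{-3})^s$.

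Given the past and the tie-breaking coin, each prescribed event depends only on $\xi_I$. Let $\tilde\PP$ be the law under which, at each of these steps, $\xi_I$ is drawn conditionally on the prescribed event, while the coin and $\xi_{I^c}$ keep their laws. Then
\[
\frac{d\tilde\PP}{d\PP}\le c_1^{-ns}(cM^{-3})^{-s}\le M^{Cs}.
\]
Let $y_j$ be the value of $|z_{I^c}|$ after $j$ interactions. By \eqref{eq:D}, \eqref{eq:zi} and $\ell^2\le4d$,
\[
\tilde\Ex\,y_{j+1}^2\le\rho^2\,\tilde\Ex\,y_j^2+4\theta d .
\]
As $y_0\le M^{-2}$ and $\theta d\le M^{-4}$, it follows that $\tilde\Ex\,y_j\le CM^{-2}$ for all $j\le n+1$.

In the coordinates $I^c$, the point created at step $j$ is at distance $y_j$ from a point of the preceding pair. The last point created therefore satisfies $|(v'-\bar v)_{I^c}|\le\sum_{j=0}^{n+1}y_j$. The $\tilde\PP$-expectation of this sum is at most $CM^{-2}\log M\le1/(8M)$. Hence \eqref{eq:aim} has $\tilde\PP$-probability at least $1/2$, and $\PP$-probability at least $M^{-Cs}$. This proves \eqref{eq:jump}.
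\end{proof}

\section{Convergence on sparse networks}\label{S4}

An initial configuration is \emph{$r$-spread} if at least $7N/8$ particles have a neighbour at distance at least $r$ from them. Some condition of this kind is needed, because configurations at consensus never move.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:rule}, \ref{a:expl} and \ref{a:graph} hold with $k>q-1$, where $q$ is given by \eqref{eq:q}. There are constants $c,C,M_0$ with the following property. Let $\EE:Q\to\RR$ be $L$-Lipschitz, let $1\le s\le d$ and $\eps>0$, and let the initial configuration be $r$-spread. Suppose that
\[
M\ge\max\{M_0,\,d,\,L/\eps,\,1/r\},\qquad N\ge M^{Cs}.
\]
Then, with probability at least $1-e^{-N^c}$, some particle occupies an $(s,\eps)$-optimal point of value at most $b(0)+\eps$ after at most $N^2$ interactions.
\end{theorem}

The condition $k>q-1$ always holds on expanders. In case (I) with $\nu<3$ it holds on the two-dimensional torus. In case (A) it holds on tori of every sufficiently large dimension $k$, because $q$ grows only logarithmically with $\Delta=2k$. In all cases the degree of the network is independent of $d$ and $s$.

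The proof rests on three lemmas. Let $\ell_e(t)$ be the length of the pair on the edge $e$. Define the \emph{activity} at level $h$ by
\[
A_h(t)=\sum_{e\text{ active at level }h}\min\{1,\ell_e(t)\}^q,
\]
and let $H_h$ be the first time at which some particle lies in $\mathcal T_h$. We write $\mathcal F_t$ for the history up to time $t$ and put $t_0=3\log N$. The first lemma says that accumulated activity forces progress.

\begin{lemma}\label{l:hazard}
There is $p\ge M^{-Cs}$ such that, for every level $h$ and all $t\ge0$,
\begin{equation}\label{eq:onestep}
\PP(H_h>t+t_0\mid\mathcal F_t)\le\mathbf 1_{\{H_h>t\}}\exp\big(-pA_h(t)+|\sE|N^{-3}\big).
\end{equation}
Moreover, for $0<t_1\le N$ and $y>0$,
\begin{equation}\label{eq:hazard}
\PP\Big(H_h>t_1+t_0,\ \int_0^{t_1}A_h(t)\,dt\ge y\Big)\le\exp(1-py/t_0).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\mathcal F_t$. For an active edge $e$, let $Z_e$ be the time needed after $t$ for its pair to reach $\mathcal T_h$, provided this happens before any of the $2\Delta-2$ adjacent edges rings. Otherwise let $Z_e=\infty$. Until an adjacent edge rings, the pair evolves as in Section \ref{S3}.

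If $\zeta$ is the waiting time for the next ring among these $2\Delta-1$ clocks, then $\Ex[e^{-\zeta};\text{ the ring is on }e]=1/(2\Delta)$. Hence $\Ex\,e^{-Z_e}=\Ex(2\Delta)^{-H}$, and Proposition \ref{p:pair} gives
\[
\PP(Z_e\le t_0)\ge\Ex\,e^{-Z_e}-e^{-t_0}\ge M^{-Cs}\min\{1,\ell_e(t)\}^q-N^{-3}.
\]
Colour the edges greedily with $2\Delta^2$ colours, so that two edges of the same colour neither share a vertex nor are joined by an edge. Within one colour the variables $Z_e$ depend on disjoint clocks, coins and noises, so they are independent. Some colour carries a fraction at least $1/(2\Delta^2)$ of $A_h(t)$. Using $1-x\le e^{-x}$ for the active edges of that colour proves \eqref{eq:onestep}.

Fix $t'\in[0,t_0)$ and apply \eqref{eq:onestep} successively at the times $t'+it_0\le t_1$, $i\ge0$. There are at most $N+1$ of them and $(N+1)|\sE|N^{-3}\le1$, so
\[
\Ex\Big[\mathbf 1_{\{H_h>t_1+t_0\}}\exp\Big(p\sum_{i:\,t'+it_0\le t_1}A_h(t'+it_0)\Big)\Big]\le e .
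\]
Average over $t'$ and apply Jensen's inequality to the exponential. The same bound then holds with the sum replaced by $t_0^{-1}\int_0^{t_1}A_h\,dt$. Markov's inequality gives \eqref{eq:hazard}.
\end{proof}

For $u:\sV\to[0,1]$ we write
\[
\|\nabla u\|_q^q=\sum_{xy\in\sE}|u_x-u_y|^q,\qquad W(u)=\sum_{xy\in\sE}\min\{u_x,u_y\},\qquad\gamma_0=\max\{q/k-1,0\}.
\]
The next lemma is a discrete version of the classical derivation of capacity bounds from isoperimetry \cite{Maz}. It will be used when the best particle is ahead of the swarm.

\begin{lemma}\label{l:cap}
If $\max u=1$ and $W(u)\le|\sE|/2$, then $\|\nabla u\|_q^q\ge c\,N^{-\gamma_0}(\log N)^{-q}$.
\end{lemma}

\begin{proof}
For $t\in[0,1)$ let $X_t=\{u>t\}$, which is nonempty, and let $e(t)$ be the number of edges inside $X_t$. The function $e(t)$ is nonincreasing and its integral is $W(u)$. So $e(t)\le\frac23|\sE|$ for $t\ge3/4$. For such $t$, at least $|\sE|/3=\Delta N/6$ edges touch the complement of $X_t$. Therefore $N-|X_t|\ge N/6$ and
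\[
|\partial X_t|\ge\tfrac{\iota}{6}\,|X_t|^{1-1/k}.
\]
There is a power of two $n\le N$ such that $Y=\{t\in[3/4,1):n\le|X_t|<2n\}$ has measure at least $c/\log N$. The sets $X_t$ are nested, so the set $\sE'$ of edges touching $\bigcup_{t\in Y}X_t$ has at most $2\Delta n$ elements. By the coarea formula,
\[
\sum_{xy\in\sE'}|u_x-u_y|\ge\int_Y|\partial X_t|\,dt\ge\frac{c\,n^{1-1/k}}{\log N}.
\]
H\"older's inequality on $\sE'$ yields $\|\nabla u\|_q^q\ge c\,n^{1-q/k}(\log N)^{-q}$. Finally, $n^{1-q/k}\ge N^{-\gamma_0}$.
\end{proof}

The third lemma will be used when the swarm catches up.

\begin{lemma}\label{l:sweep}
Let $\phi:Q\to[0,1]$ be measurable, $u_x(t)=\phi(v_x(t))$ and $W(t)=W(u(t))$. With probability at least $1-e^{-N/16}$, every time $t$ with $W(t)-W(0)\ge|\sE|/4$ satisfies
\[
\int_0^t\|\nabla u(t')\|_q^q\,dt'\ge c\,N\,t^{1-q}.
\]
\end{lemma}

\begin{proof}
Only one particle moves in an interaction. If it is $x$, the term of $W$ for an edge $xy$ is afterwards at most $u_y\le\min\{u_x,u_y\}+|u_x-u_y|$. So, wherever the particle lands, $W$ increases by at most
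\[
j_x=\sum_{y\sim x}|u_x-u_y|\le\Delta,
\]
computed before the move. Each particle moves at rate at most $\Delta$, and $e^t-1\le2t$ on $[0,1]$. The generator applied to $e^{W/\Delta}$ is therefore at most
\[
e^{W/\Delta}\sum_x\Delta\cdot\frac{2j_x}{\Delta}=4\|\nabla u\|_1\,e^{W/\Delta}.
\]
Hence $\exp\big((W(t)-W(0))/\Delta-4\int_0^t\|\nabla u\|_1\big)$ is a supermartingale starting from one. With probability at least $1-e^{-N/16}$ it stays below $e^{N/16}$ for all times. On this event, $W(t)-W(0)\ge|\sE|/4=\Delta N/8$ implies $\int_0^t\|\nabla u\|_1\ge N/64$. H\"older's inequality on $\sE\times[0,t]$, which has measure $\Delta Nt/2$, concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
The condition $k>q-1$ is equivalent to $\gamma_0<1/(q-1)$. Fix $\gamma$ strictly between these two numbers. Since $q>2$, we have $\gamma<1$. Put
\[
T=N^\gamma,\qquad\delta=\eps/4,\qquad h_j=b(0)+(1-j)\delta,\qquad J=\lceil2L\sqrt d/\delta\rceil+1\le M^2 .
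\]
The oscillation of $\EE$ is at most $2L\sqrt d$, so $h_{J+1}<\underline\EE$. For $N\ge M^C$ we have $t_0\le T$ and $2JT\le N/\Delta$.

Let $\Sigma$ be the first time at which a particle occupies an $(s,\eps)$-optimal point of value at most $h_0$, and let
\[
\Omega_j=\{\Sigma\le2jT\}\cup\{b(2jT)\le h_{j+1}\}.
\]
Then $\Omega_0$ is certain and $\Omega_J=\{\Sigma\le2JT\}$. Fix $0\le j<J$ and put $t_1=(2j+1)T$. Because $b$ is nonincreasing and $h_j-\eps/2=h_{j+2}$, on $\Omega_j\setminus\Omega_{j+1}$ we have
\begin{equation}\label{eq:bad}
b(2jT)\le h_{j+1}\qquad\text{and}\qquad H_{h_j}>t_1+t_0 .
\end{equation}
To bound the probability of \eqref{eq:bad}, set
\[
u_x(t)=\min\big\{1,\ \big(h_j-\EE(v_x(t))\big)_+/\delta\big\}.
\]
If $u_x\ne u_y$ on an edge $e=xy$, then $e$ is active at level $h_j$. The Lipschitz bound gives $|u_x-u_y|\le4M\min\{1,\ell_e\}$. Hence
\begin{equation}\label{eq:grad}
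A_{h_j}(t)\ge(4M)^{-q}\|\nabla u(t)\|_q^q .
\end{equation}

Suppose first that $W(0)\le|\sE|/4$. This is always so for $j\ge1$, since then $u(0)=0$. On the event \eqref{eq:bad} we have $\max u(t)=1$ for $t\in[2jT,t_1]$. If $W(t)\le|\sE|/2$ throughout this interval, we apply Lemma \ref{l:cap} at each of its times. If not, $W$ has increased by at least $|\sE|/4$ at some time $t\le t_1\le2JT$, and we apply Lemma \ref{l:sweep}. Outside an event of probability $e^{-N/16}$, we obtain from \eqref{eq:grad}
\[
\int_0^{t_1}A_{h_j}\,dt\ge c\,(4M)^{-q}\min\Big\{\frac{N^{\gamma-\gamma_0}}{(\log N)^q},\ (2J)^{1-q}N^{1-\gamma(q-1)}\Big\}.
\]
Both powers of $N$ are positive by the choice of $\gamma$. So \eqref{eq:hazard} gives, for some constant $c_2\in(0,1)$,
\begin{equation}\label{eq:stage}
\PP(\Omega_j\setminus\Omega_{j+1})\le e^{-N/16}+\exp\big(1-M^{-Cs}N^{c_2}\big).
\end{equation}

Suppose now that $j=0$ and $W(0)>|\sE|/4$. Since $W(u)\le\frac\Delta2\,|\{u>0\}|$, more than $N/4$ particles start with value below $h_0$. More than $N/8$ of them have a neighbour at distance at least $r\ge1/M$. Thus $A_{h_0}(0)\ge NM^{-q}/16$, and \eqref{eq:stage} follows from \eqref{eq:onestep} at $t=0$.

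We sum \eqref{eq:stage} over $j<J$. If $N\ge M^{Cs}$ with $C$ large enough, we get $\PP(\Sigma>2JT)\le\frac12e^{-N^c}$. The number of interactions up to time $2JT$ is Poisson with mean at most $N^2/2$. It exceeds $N^2$ with probability at most $e^{-N^2/6}$, and the theorem follows.
\end{proof}

\begin{remark}\label{r:spread}
Let the initial positions be i.i.d., and suppose that two independent samples are at distance less than $r$ with probability at most $1/100$. The number of particles with no neighbour at distance at least $r$ then has mean at most $N/100$. It changes by at most $\Delta+1$ when one position is changed. By the bounded differences inequality, the configuration is $r$-spread with probability at least $1-e^{-cN}$. For the uniform law on $Q$ one can take $r=1/100$ in every dimension.
\end{remark}

\begin{remark}
This section uses \eqref{eq:rule} only through \eqref{eq:pair} and the fact that the better particle does not move. Theorem \ref{t:main} therefore holds for every binary rule with these two properties, for some $q>2$.
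\end{remark}

\section{Lower bounds}\label{S5}

\subsection{The case with all-to-all interactions}

We use a two-funnel landscape in the spirit of \cite{LWS}. Let $F=\{-\frac12,\frac12\}^d$ and
\begin{equation}\label{eq:example}
\EE(v)=\min\Big\{1+\frac{|v|^2}{d},\ \mathcal S(v)\Big\},\qquad
\mathcal S(v)=\sum_{i=1}^d\Big[\big(|v_i|-\tfrac12\big)^2+\frac{\max\{-v_i,0\}}{d}\Big].
\end{equation}
This function is $2\sqrt d$-Lipschitz. Its minimum is $0$, attained only at $(\frac12,\dots,\frac12)$. The initial positions are i.i.d.\ with law
\begin{equation}\label{eq:f0}
f_0=\Big(1-\frac1d\Big)\,{\rm Unif}\{|v|\le1\}+\frac1d\,{\rm Unif}(F).
\end{equation}
Thus most particles start in a smooth trap, and a fraction $1/d$ start in random wells of the deeper funnel.

\begin{theorem}\label{t:lower}
Let Assumption \ref{a:rule} hold with $\lambda^2+\sigma^2\le\lambda$, and consider \eqref{eq:example} and \eqref{eq:f0}. There are $c,C>0$ such that each of the following holds with probability tending to one as $d\to\infty$, uniformly in the stated choices.
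\begin{itemize}
\item[\rm(a)] Under Assumptions \ref{a:expl} and \ref{a:graph}, with $k>q-1$, $M=20d^{3/2}$ and $N\ge d^C$, the best value after $N^2$ interactions is at most $1/10$.
\item[\rm(b)] Let $K=\lfloor d^{c\log d}\rfloor$. On the complete graph, for every $\theta\in[0,1]$ and every $2\le N\le K$, the best value after $K$ interactions is at least $1/5$.
\end{itemize}
\end{theorem}

For $N>K$, the initial configuration alone costs more than $K$ evaluations. So (b) bounds the cost for every number of particles.

We prepare the proof of (b) with two lemmas. In the rest of this subsection time counts interactions and $d$ is large. Let $m$ be the number of particles that start in $F$. By the inequalities of Markov and Hoeffding, with probability $1-o(1)$:
\begin{itemize}
\item $m\le Nd^{-3/4}$;
\item each of these $m$ particles has at least $2d/5$ negative coordinates, so its value is at least $1/5$;
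\item any two of them differ in at least $d/4$ coordinates, so their distance is at least $\sqrt d/2$.
\end{itemize}
We fix such an initial configuration.

Call a point \emph{deep} if $\dist(v,F)^2\le2$. Since $\mathcal S(v)\ge\dist(v,F)^2$, a point that is not deep has value $1+|v|^2/d$. Let $\Theta$ be the first step that creates a deep point. It suffices to show that $\PP(\Theta\le K)\to0$. Call a point \emph{outer} if $|v|\ge\sqrt d/4$ and \emph{inner} otherwise. Inner points are not deep.

The first lemma shows that the minority cannot drag the majority out of the trap.

\begin{lemma}\label{l:bulk}
With probability $1-o(1)$, at all times up to $\min\{\Theta,K\}$ at most $19N/\sqrt d$ particles are outer.
\end{lemma}

\begin{proof}
Call \emph{bulk} the $n=N-m$ particles that start in the unit ball. Let $y_1\le\dots\le y_n$ be their ordered values of $|v|^2/d$, put $y_{n+1}=1$, and let $\delta_l=y_{l+1}-y_l$. Before step $\Theta$ no bulk particle is deep, so $\EE$ orders the bulk by norm. Since $\sigma^2\le\lambda(1-\lambda)$, every interaction satisfies
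\begin{equation}\label{eq:norm}
\Ex|v'|^2\le|a|^2+\sigma^2\ell^2\le(1-\lambda)|v|^2+\lambda|v_*|^2 .
\end{equation}
Let $R=\lceil d^{1/4}\rceil$ and $n_0=n-mR>0$. For $m\ge1$ define
\[
\chi=\frac{m}{m+\lambda},\qquad\omega_j=\min\{1,\chi^{\,j-n_0}\}\quad(j\ge1),\qquad\Phi=\sum_{j=1}^n\omega_jy_j .
\]
For $m=0$ take $\omega_j=1$. The weights are nonincreasing, so $\Phi$ is the minimum of the weighted sum over all assignments of the weights to the bulk particles. In particular, $\Phi$ is nondecreasing in each norm, and its change can be bounded above by keeping the old assignment.

If the bulk particles of ranks $i<j$ interact, \eqref{eq:norm} shows that the expected change of $\Phi$ is at most $-\lambda\omega_j(y_j-y_i)$. If the bulk particle of rank $i$ meets one of the other $m$ particles, then at worst $y_i$ is replaced by $1$. This changes $\Phi$ by $\sum_{l=i}^n\omega_l\delta_l$. Summing over all pairs, the expected change in a step $t\le\Theta$ is at most
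\[
\binom N2^{-1}\sum_{l=1}^n l\,\delta_l\Big(m\omega_l-\lambda\sum_{j=l+1}^n\omega_j\Big).
\]
For $m=0$ this is nonpositive. For $m\ge1$, the inequality $\omega_{j+1}\ge\chi\omega_j$ gives $m\omega_l\le\lambda\sum_{j=l+1}^\infty\omega_j$. The bracket is therefore at most
\[
\lambda\sum_{j>n}\omega_j=m\chi^{mR}\le m(1+\lambda)^{-R}.
\]
Also $\sum_l l\delta_l\le n$ and $nm\le\binom N2$. Hence $\Phi(\min\{t,\Theta\})+(K-t)(1+\lambda)^{-R}$ is a nonnegative supermartingale for $0\le t\le K$.

Since $\Phi(0)\le N/d$, the probability that $\Phi$ reaches $N/\sqrt d$ by time $\min\{\Theta,K\}$ is at most $d^{-1/2}+\sqrt d\,K(1+\lambda)^{-R}=o(1)$. Otherwise the number of outer particles is always at most $m+mR+16\Phi\le19N/\sqrt d$.
\end{proof}

The second lemma shows that short pairs can only be created by short pairs.

\begin{lemma}\label{l:regular}
There is a constant $\Gamma\ge2$ such that, with probability $1-o(1)$, each of the first $K$ interactions has the following properties.
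\begin{itemize}
\item[\rm(i)] If $\ell\ge d^{1/4}$, then $v'$ is at distance at least $\ell/\Gamma$ from $F$ and from all the other particles.
\item[\rm(ii)] The point $v'$ is within $3\max\{\ell,d^{1/4}\}$ of both $v$ and $v_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P\subset\RR$ consist of one or two points, and let $\tau_i>0$. Take the interval of length $\tau_i/2$ that starts at $a_i$ and points towards $0$, and remove the points within $\tau_i/16$ of $P$. A set of measure at least $\tau_i/4$ remains. So \eqref{eq:steer} gives $\Ex\dist(v_i',P)^2\ge c\tau_i^2$.

Given the past and the labelled pair, the squared distance from $v'$ to $F$, or to any other particle, is thus a sum of independent variables in $[0,4]$. Its mean is at least $c\sum_i\tau_i^2=c\sigma^2\ell^2$. If $\ell\ge d^{1/4}$, Chernoff's bound shows that it is below half its mean with probability at most $e^{-c\sqrt d}$.

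Similarly, $|z'|^2$ is such a sum with mean at most $\ell^2$. It exceeds $4\max\{\ell^2,\sqrt d\}$ with probability at most $e^{-c\sqrt d}$. A union bound over at most $K(N+1)$ events proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
(a) With probability $1-o(1)$ some particle starts in $F$, so that $b(0)\le1/2$, and the configuration is $\frac12$-spread by Remark \ref{r:spread}. Apply Theorem \ref{t:main} with $s=1$ and $\eps=1/(10d)$. The swarm visits a $(1,\eps)$-optimal point $v$ with $\EE(v)<1$, so $\EE(v)=\mathcal S(v)$. As $\EE\le\mathcal S$, the point $v$ is also $(1,\eps)$-optimal for $\mathcal S$. Each summand of $\mathcal S$ has minimum zero, so $\mathcal S(v)\le d\eps=1/10$.

(b) Let $\mu=19/\sqrt d$. Let $\Theta'$ be the minimum of $K$, $\Theta$ and the first time at which more than $\mu N$ particles are outer. For $t<t'\le\Theta'$, call step $t'$ a \emph{successor} of step $t$ if the particle that moved at step $t$ landed at an outer point, did not move at the steps strictly between $t$ and $t'$, and meets an outer particle at step $t'$.

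We first show that successors are rare. Suppose that $t<t'\le\Theta'$ and that the particle moved at step $t$ still occupies its outer point just before step $t'$. This is determined by the past. The point is not deep, since $t<\Theta$. The conditional probability that the particle meets an outer particle at step $t'$ is at most $\mu/(1-\mu)$ times the conditional probability that it meets an inner one. In the latter case it is the worse of the two and moves, which can happen only once. Summing over $t'$, the expected number of successors of $t$, given the history up to step $t$, is at most $\mu/(1-\mu)\le d^{-1/4}$.

By iterated conditioning, the expected number of chains $t_n<\dots<t_0$, in which each $t_i$ is a successor of $t_{i+1}$, is at most $Kd^{-n/4}$. Choose
\[
n=\Big\lfloor\frac{\log d}{8\log\Gamma}\Big\rfloor,\qquad c=\frac1{64\log\Gamma}.
\]
Then $Kd^{-n/4}\to0$.

It remains to construct such a chain when $\Theta\le K$ and the conclusions of Lemmas \ref{l:bulk} and \ref{l:regular} hold. In that case $\Theta'=\Theta$. We set $t_0=\Theta$ and construct $t_i$ for $i\le n$ with two properties. The pair interacting at step $t_i$ has length at most $\Gamma^id^{1/4}$. Its two incoming positions are at distance at most
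\[
\sqrt2+3d^{1/4}\sum_{j=0}^i\Gamma^j\le7d^{3/8}
\]
from $F$, and in particular they are outer.

Step $t_0$ creates a deep point. By (i) its length is less than $d^{1/4}$, and (ii) gives the second property. Suppose that $t_i$ has been constructed, with $i<n$. Its two particles cannot both be unmoved, because outer initial positions are at least $\sqrt d/2$ apart. Let $t_{i+1}<t_i$ be the last step at which one of them moved.

The point created at step $t_{i+1}$ is an incoming position of step $t_i$, and the other particle of step $t_i$ was already in place. By (i), the length at step $t_{i+1}$ is at most $\Gamma\cdot\Gamma^id^{1/4}$. Then (ii) gives the second property for $i+1$. By construction $t_i$ is a successor of $t_{i+1}$. This completes the chain, so $\PP(\Theta\le K)\to0$.
\end{proof}

\subsection{The case with isotropic Gaussian exploration}

Assumption \ref{a:expl} cannot be dropped from Theorem \ref{t:main}. For $\theta=0$, a coordinate on which all particles agree never changes. For $\theta=1$ and Gaussian noise, no network helps in the following situation.

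\begin{proposition}\label{p:gauss}
Let $\theta=1$, let $\xi$ be Gaussian and let $\lambda^2+\sigma^2<\lambda$. Let $\EE(v)=\sum_i\min\{v_i^2,3-4|v_i|\}$, and let all particles start in $\{|v|\le1/4\}$. On any graph, the probability that a $(1,1/2)$-optimal point is ever visited is at most $Ne^{-cd}$, with $c=c(\lambda,\sigma)>0$.
\end{proposition}

\begin{proof}
Let $B_t$ be a Brownian motion in $\RR^d$, let $n\ge1$ be an integer and put $\varphi(t)=\Ex|a+B_t|^{2n}$. It\^o's formula and H\"older's inequality give $\varphi'\le n(d+2n-2)\varphi^{1-1/n}$. Hence $\varphi(t)^{1/n}\le|a|^2+(d+2n-2)t$.

Take $t=\sigma^2\ell^2/d$, and let $n$ be the largest integer with $\sigma^2(d+2n-2)\le\lambda(1-\lambda)d$. Then $n\ge cd$ and
\[
\Ex|v'|^{2n}\le\big((1-\lambda)|v|^2+\lambda|v_*|^2\big)^n .
\]
In the ball $\{|v|\le1/2\}$ we have $\EE(v)=|v|^2$. So $\sum_x|v_x|^{2n}$, stopped when a particle first leaves this ball, is a supermartingale. The probability of ever leaving is at most $N4^{-n}$. No point of the ball is $(1,1/2)$-optimal, since setting one coordinate equal to $1$ lowers its value by at least one.
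\end{proof}

\section{Examples and applications}\label{S6}

We now turn Theorem \ref{t:main} into global guarantees. In this section the interaction and the network satisfy the hypotheses of that theorem, and the initial positions are independent and uniform on $Q$. We say that the method \emph{attains} a value \emph{with $N_0$ particles} if, for every $N\ge N_0$, with probability at least $1-2e^{-N^c}$ the best value is at most that value from interaction $N^2$ onwards. The total cost is then $N+N^2$ evaluations. In each application $M$ is the smallest number allowed by Theorem \ref{t:main} for $r=1/100$ and the $\eps$ chosen in the proof. By Remark \ref{r:spread}, it suffices to bound $\EE$ at $(s,\eps)$-optimal points.

\subsection{High dimensional benchmark functions}

\begin{corollary}
Let $\EE$ be $L$-Lipschitz and a sum of functions of disjoint blocks of at most $s$ coordinates. For every $\zeta>0$, the method attains $\underline\EE+\zeta$ with $(2d(1+L/\zeta))^{Cs}$ particles.
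\end{corollary}

\begin{proof}
Take $\eps=\zeta/d$. At an $(s,\eps)$-optimal point, each of the at most $d$ summands is within $\eps$ of its minimum.
\end{proof}

The method does not know the blocks, and the summands may have any number of local or global minima. With $s=1$ this covers the Rastrigin and Styblinski--Tang functions tested in \cite{BBP}, rescaled to $Q$.

\subsection{Applications to machine learning}

Consider first a two-layer network with $m$ neurons, parameters $v=(w_1,\dots,w_m)\in([-1,1]^s)^m$ and empirical risk
\[
\EE(v)=\frac1n\sum_{j=1}^n\Big(\frac1m\sum_{i=1}^m\psi(w_i,x_j)-y_j\Big)^2 .
\]
Assume that $|\psi|\le B$, that $|y_j|\le B$ and that $\psi$ is $\Lambda$-Lipschitz in $w$. ReLU units on bounded data are included. Let $\EE_\infty\le\underline\EE$ be the minimal risk at infinite width, that is, over all predictors $\int\psi(w,\cdot)\,d\mu(w)$ with $\mu$ a probability measure on $[-1,1]^s$.

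\begin{corollary}
The method attains $\EE_\infty+5B^2/m$ with $(2ms(1+\Lambda/B))^{Cs}$ particles.
\end{corollary}

\begin{proof}
We use the sampling argument of Maurey, Jones and Barron \cite{Bar}. Let $f$ be the predictor given by $v$, and let $f_\infty$ be an optimal predictor, with measure $\mu$. Replace a uniformly chosen neuron by a sample from $\mu$. In the empirical scalar product, the expected change of the risk is at most
\[
\frac2m\langle f-y,f_\infty-f\rangle+\frac{4B^2}{m^2}\le-\frac{\EE(v)-\EE_\infty}{m}+\frac{4B^2}{m^2}.
\]
Take $\eps=B^2/m^2$. If $v$ is $(s,\eps)$-optimal, the expected change is at least $-\eps$, which gives the stated bound. Finally, $d=ms$ and $L\le4B\Lambda$.
\end{proof}

The cost is polynomial in the width for a fixed number $s$ of parameters per neuron.

Our last example is $k$-means clustering, which is NP-hard already in the plane \cite{MNV}. For data $x_1,\dots,x_n\in[-1,1]^{d_0}$ and $m\le n$ centres $v=(w_1,\dots,w_m)\in([-1,1]^{d_0})^m$, let
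\[
\EE(v)=\frac1n\sum_{j=1}^n\min_{i}|x_j-w_i|^2 .
\]
We use the following result of Cohen-Addad, Klein and Mathieu \cite[Theorem 1.1 of the arXiv version]{CKM}; see also \cite{FRS}. For each $d_0$ there is $c_0$ with this property. Let $0<\eta<1/2$ and let $X$ be a set of $m$ centres. Suppose that no set $X'$ of at most $m$ centres with $|X\triangle X'|\le\eta^{-c_0}$ has cost at most $1-\eta/n$ times the cost of $X$. Then the cost of $X$ is at most $1+\eta$ times the optimum.

\begin{corollary}
Fix $d_0$ and $0<\eta<1/2$. There is $C'$, depending only on $d_0$, $\eta$ and the constants of Theorem \ref{t:main}, such that for all data, all $m\le n$ and all $\zeta\in(0,1)$, the method attains $\max\{(1+\eta)\underline\EE,\zeta\}$ with $(2n/\zeta)^{C'}$ particles.
\end{corollary}

\begin{proof}
Here $d=md_0$ and $L\le4\sqrt{d_0}$. Take $s=d_0\min\{m,\lceil\eta^{-c_0}\rceil\}$ and $\eps=\eta\zeta/(2n)$. Let $v$ be $(s,\eps)$-optimal with $\EE(v)>\zeta$. Every $\tilde v$ sufficiently close to $v$ is $(s,2\eps)$-optimal and has value above $\zeta$. Choose such a $\tilde v$ with distinct centres, and let $X$ be the set of these centres.

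Suppose that a set $X'$ as above lowers the cost by the factor $1-\eta/n$. Projecting its centres on the cube, and restoring old centres until there are $m$, does not increase its cost. This gives a change of at most $s$ coordinates of $\tilde v$ that gains more than $\eta\zeta/n=2\eps$, a contradiction. Hence $\EE(\tilde v)\le(1+\eta)\underline\EE$, and we let $\tilde v\to v$.
\end{proof}

\section{Conclusions}

Under Assumptions \ref{a:rule}--\ref{a:graph} with $k>q-1$, comparisons with a bounded number of fixed neighbours are enough for a polynomially large, initially spread swarm to reach a block-optimal point of any Lipschitz function. The same rule, with no knowledge of the problem structure, then gives global guarantees for separable benchmarks, shallow networks and clustering. Allowing all pairs to interact can raise the cost from polynomial to at least $d^{c\log d}$. The repeated encounters that molecular chaos neglects are thus useful for optimization.

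The results have limits. They concern the comparison rule $\beta=\infty$ with projection, and they control the best particle without asserting consensus of the whole swarm. The exponents come from rare events, are large, and grow as $\lambda$ or $\sigma$ tends to zero, so they do not predict practical swarm sizes. The lower bound for the complete graph is proved for one family of objectives and initial laws. We do not know whether the condition $k>q-1$ is necessary, and in particular whether Theorem \ref{t:main} holds on a ring.

\end{document}
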